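\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dom}{dom}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}^*}
\newcommand{\E}{\mathcal{E}}
\newcommand{\La}{\mathcal{L}}
\newcommand{\Oh}{\mathcal{O}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{\textbf{Convergence Analysis via an Averaged Energy\\
for a Primal-Dual Flow under Flatness and Growth Conditions}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ishii and Narushima state the local rate $\Oh(t^{-\gamma\alpha/(\gamma+2)})$ for an inertial primal-dual flow whose Lagrangian satisfies a Flatness condition and a Growth condition. This paper gives a short proof of that theorem, for all parameters, for nonsmooth objectives, and without uniqueness of the minimizer. The Growth condition turns out to remove the multiplier from the primal equation. The rate then follows from a Lyapunov function with two nonnegative terms, a time average of the mechanical energy and a squared distance. Two counterexamples mark the limits of the result. The rate is only local: it can fail on an unbounded trajectory that leaves the region where flatness holds. The companion statement, which assumes flatness alone, is false.
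\end{abstract}
\end{frontmatter}

\section{Introduction}
Let $F:\R^N\to\R\cup\{+\infty\}$ be proper, lower semicontinuous and convex. We are concerned with the problem
\[
 \min_x\{F(x)\mid Ax=b\},\qquad
 \La(x,\lambda):=F(x)+\langle\lambda,Ax-b\rangle .
\]
The set $\X\times\Lambda^*$ of saddle points of $\La$ is assumed nonempty, and $F^*$ is the optimal value. For $\alpha,\rho>0$ and $t\ge t_0>0$, Ishii and Narushima~\cite{IN} introduced the ordinary differential inclusion
\begin{equation}\label{eq:flow}
 \begin{cases}
 0\in 2\ddot x+\frac{\alpha}{t}\dot x+\partial_x\La(x,\lambda),\\[2pt]
 \frac{\rho}{t}\dot\lambda=A(x+\dot x)-b .
 \end{cases}
\end{equation}
A \emph{solution} is a pair $(x,\lambda)$ on $[t_0,\infty)$, with $x\in C^1$ and $\dot x,\lambda$ locally absolutely continuous, that satisfies \eqref{eq:flow} almost everywhere. We do not discuss existence or uniqueness.

Their main result \cite[Theorem~2]{IN} assumes the Flatness condition $\mathbf{H1}(\gamma)$ and the Growth condition $\mathbf{H2}(r)$, both recalled in Section~\ref{sec:geom}. It gives the local rate
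\begin{equation}\label{eq:rate}
 F(x(t))-F^*=\Oh(t^{-q}),\qquad q:=\frac{\gamma\alpha}{\gamma+2}.
\end{equation}
A companion statement \cite[Theorem~1]{IN} asserts \eqref{eq:rate} under $\mathbf{H1}(\gamma)$ alone when $\gamma>2$ and $q\le2$.

\subsection{Related works}
\subsubsection{Unconstrained dynamics}
The equation $\ddot x+\frac at\dot x+\nabla f(x)=0$ was studied by Cabot et al.~\cite{CEG} and linked to Nesterov's method by Su et al.~\cite{SBC}. The closest result to \eqref{eq:rate} is due to Aujol et al.~\cite[Theorems~4.1 and~4.2]{ADR}, who obtained the exponent $q$ (with $\alpha=2a$) for differentiable $f$. For $q>2$ they require a unique minimizer, and they ask whether this is necessary. Uniqueness was removed in~\cite{ADLR} for $\gamma=1$, large $a$ and a sufficiently regular set of minimizers. For $a<3$, trajectories may be unbounded~\cite{Mor}.

Our starting point is the method of May~\cite{May}, who attributes it to Cabot and Frankel. It pairs the mechanical energy with the squared distance to a minimizer and eliminates $\|\dot x\|^2$ between their differential identities.

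\subsubsection{The primal-dual flow}
The argument of~\cite{IN} adds a dual term to the three-term Lyapunov function of~\cite{ADR}, tunes four constants, and separates four cases by a discriminant computation. It has two gaps. In the proof of \cite[Lemma~1]{IN}, Young's inequality is multiplied by $2t\theta/\rho-t^2/2$, which is negative for large $t$. In the proof of \cite[Theorem~2]{IN}, the distance to the saddle set is replaced by the distance to one saddle point. A later version~\cite{IN2} changes both the dual equation and the Growth condition. Its theorems are different and are not treated here.

\subsection{Motivations and contributions}
We prove \cite[Theorem~2]{IN} with the Lyapunov function $\E=tg+sh$, where $g$ is a weighted time integral of the energy and $h$ is a squared distance. It has no cross term, it is visibly nonnegative, and two lines give
\[
 \E'\le(2-q)g .
\]
For $q\le2$ this is already the rate. For $q>2$ one application of Gr\"onwall's inequality finishes the proof. Two short lemmas deal with nonunique minimizers and can be skipped in the setting of \cite[Theorem~4.2]{ADR}.

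Two qualifications are necessary.
\begin{itemize}
\item The word ``local'' must be given a meaning. The proof in~\cite{IN} takes for granted that the flatness inequality holds along the trajectory for large $t$, and \cite{IN2} makes this explicit. We cover all such trajectories and also all bounded ones. With no restriction of this kind the theorem is false (Proposition~\ref{prop:local}).
\item The companion statement \cite[Theorem~1]{IN} is false, even when the flatness inequality holds on the whole space (Proposition~\ref{prop:flat}).
\end{itemize}

\subsection{Organization of the paper}
Section~\ref{sec:geom} recalls the geometric conditions and eliminates the multiplier. Section~\ref{sec:dyn} proves the rate. Section~\ref{sec:counter}, which is not used in the proof, contains the counterexamples.

\section{Local geometry of convex functions}\label{sec:geom}
\subsection{Flatness and growth conditions for the Lagrangian}
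\begin{definition}[Flatness and Growth conditions \cite{IN}]\label{def:H}
Fix $r_0>0$, $\gamma\ge1$ and $1\le r\le2$. Each condition below requires, for every saddle point $(x^*,\lambda^*)$, a radius $\varepsilon>0$ such that its inequality holds for all $(x,\lambda)\in B((x^*,\lambda^*),\varepsilon)$ with $\La(x,\lambda^*)\le F^*+r_0$.
\begin{itemize}
\item[(i)] [Flatness condition $\mathbf{H1}(\gamma)$] For all $\zeta\in\partial F(x)$,
\begin{equation}\label{eq:H1}
 \gamma\bigl(\La(x,\lambda^*)-F^*\bigr)\le\langle\zeta+A^\top\lambda^*,x-x^*\rangle .
\end{equation}
\item[(ii)] [Growth condition $\mathbf{H2}(r)$] For a constant $K>0$,
\begin{equation}\label{eq:H2}
 K\dist\bigl((x,\lambda),\X\times\Lambda^*\bigr)^r\le\La(x,\lambda^*)-F^* .
\end{equation}
\end{itemize}
Both $\varepsilon$ and $K$ may depend on the saddle point.
\end{definition}
This is \cite[Definition~2]{IN}, simplified by means of $Ax^*=b$.

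\begin{definition}[Local solution]\label{def:local}
A solution is \emph{local} if \eqref{eq:H1}, for one fixed saddle point, holds at $x(t)$ for all large $t$, or if $x(\cdot)$ is bounded.
\end{definition}

\subsection{Reduction to an unconstrained problem}
\begin{lemma}[Elimination of the multiplier]\label{lem:red}
If $\mathbf{H2}(r)$ holds, then $Ax=b$ on $\dom F$. Hence $\La(\cdot,\lambda)=F$ for every $\lambda$.
\end{lemma}
\begin{proof}
At $x=x^*$ the right side of \eqref{eq:H2} vanishes, so every $\lambda$ near $\lambda^*$ lies in the closed set $\Lambda^*$. Thus $\Lambda^*$ is also open, and it is the whole dual space. So $F(x)+\langle\lambda,Ax-b\rangle\ge F^*$ for all $x$ and $\lambda$, which forces $Ax=b$ when $F(x)<\infty$.
\end{proof}

Until the end of Section~\ref{sec:dyn} we assume $\mathbf{H1}(\gamma)$ and $\mathbf{H2}(r)$. Put $f:=(F-F^*)/2$ and $a:=\alpha/2$. By Lemma~\ref{lem:red}, $\min f=0$, $\arg\min f=\X$, and
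\begin{equation}\label{eq:avd}
 \ddot x+\frac at\dot x+\zeta=0,\qquad\zeta(t)\in\partial f(x(t))\quad\text{a.e.}
\end{equation}
Take $\lambda=\lambda^*$ in Definition~\ref{def:H}. Since $r\le2$, each $z\in\X$ has constants $\varepsilon_z,C_z>0$ such that
\begin{equation}\label{eq:geo}
 \gamma f(y)\le\langle\zeta,y-z\rangle\quad(\zeta\in\partial f(y)),
 \qquad \dist(y,\X)^2\le C_zf(y)
\end{equation}
whenever $y\in B(z,\varepsilon_z)$ and $2f(y)\le r_0$.

If $f$ vanishes on its domain, then \eqref{eq:rate} is trivial. Otherwise $\gamma\le2$, by the argument of \cite[Lemmas~2.2 and~2.5]{ADR}. Indeed, take $y\notin\X$ in the relative interior of $\dom f$, let $z$ be its projection on $\X$, and put $\varphi(\tau):=f(z+\tau(y-z))$. Subgradients exist on the segment $(z,y]$, so \eqref{eq:geo} gives $\tau\varphi'\ge\gamma\varphi$ for almost all small $\tau$. Hence $\varphi(\tau)=\Oh(\tau^\gamma)$ as $\tau\downarrow0$, while $\tau^2\|y-z\|^2\le C_z\varphi(\tau)$. We may therefore assume $\gamma\le2$, and so $q\le a$.

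\section{Continuous dynamical systems}\label{sec:dyn}
Below, $C$ denotes constants that do not depend on $t$. Define
\[
 W:=f(x)+\tfrac12\|\dot x\|^2,\qquad h_z:=\tfrac12\|x-z\|^2\quad(z\in\X).
\]
The chain rule\footnote{If $x\in W^{1,2}$, $\zeta\in L^2$ and $\zeta\in\partial f(x)$ a.e.\ on a compact interval, then $f\circ x$ is absolutely continuous with derivative $\langle\zeta,\dot x\rangle$ \cite[Lemme~3.3]{Bre}. Our case, $x\in C^1$ and $\zeta\in L^1$, reduces to this by the change of time $d\tau=dt/(1+\|\zeta\|)$.} and \eqref{eq:avd} give
\begin{equation}\label{eq:id}
 tW'=-a\|\dot x\|^2,\qquad
 (t^ah_z')'=t^a\bigl(\|\dot x\|^2-\langle\zeta,x-z\rangle\bigr).
\end{equation}
Call a locally Lipschitz function $h\ge0$ on some interval $[T,\infty)$ an \emph{anchor} if
\begin{equation}\label{eq:anchor}
 t^ah'(t)\le C+\int_T^t\tau^a\bigl(\|\dot x\|^2-\gamma f(x)\bigr)\,d\tau\quad\text{a.e.}
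\end{equation}
By \eqref{eq:id}, $h_z$ is an anchor whenever the flatness inequality at $z$ holds along the trajectory for large $t$. Our Lyapunov function is
\[
 \E:=tg+sh,\qquad
 g(t):=t^{-a}\Bigl(c+\int_{t_0}^t\tau^aW\,d\tau\Bigr),\qquad
 s:=\frac{\alpha}{\gamma+2}.
\]

\begin{lemma}[Upper bound for the Lyapunov function]\label{lem:lyap}
Let $h$ be an anchor and $q<a+1$. For every sufficiently large constant $c>0$,
\begin{equation}\label{eq:lyap}
 t^2W\le(a+1)\E,\qquad \E'\le(2-q)g .
\end{equation}
In particular, $W=\Oh(t^{-\min\{q,2\}})$.
\end{lemma}
\begin{proof}
Since $W$ is nonincreasing, $(a+1)g\ge tW$ once $c\ge t_0^{a+1}W(t_0)$. This is the first inequality. By the choice of $s$,
\[
 s\bigl(\|\dot x\|^2-\gamma f(x)\bigr)=a\|\dot x\|^2-qW=-tW'-qW .
\]
Insert this in \eqref{eq:anchor} and integrate by parts. For large $c$ the constants are absorbed by $(a+1-q)c$, and
\[
 sh'\le-tW+(a+1-q)g .
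\]
Adding $(tg)'=tW+(1-a)g$ gives the second inequality. Finally, $0\le g\le\E/t$ yields $\E'\le\max\{2-q,0\}\,\E/t$, so $\E=\Oh(t^{\max\{2-q,0\}})$.
\end{proof}

By convexity, Lemma~\ref{lem:lyap} always applies with $h=h_z$ and with $\gamma$ replaced by $1$. Hence $W\to0$ along every solution. So the restriction $2f\le r_0$ is eventually met, and all cluster points of $x$ lie in $\X$. If $\alpha\ge6$, the same application shows that $\E$, and with it $x$, is bounded. If $\X$ is bounded, then so are the sublevel sets of $f$, and again $x$ is bounded.

The next two lemmas are immediate when $\X=\{z\}$. In that case $x\to z$, so $h_z$ is an anchor and $h_z\le CW$ by \eqref{eq:geo}.

\begin{lemma}[Existence of an anchor]\label{lem:anchor}
Every local solution has an anchor.
\end{lemma}
\begin{proof}
In the first case of Definition~\ref{def:local}, take $h_{x^*}$. If $x$ is bounded, cover its cluster set by finitely many of the balls $B_i=B(z_i,\varepsilon_{z_i})$. Choose $T$ so that $x(t)\in\bigcup_iB_i$ and $2f(x(t))\le r_0$ for $t\ge T$. With $M:=\max_i\varepsilon_{z_i}^2/2$, consider the shifted power distance to these balls,
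\[
 h:=M+\min_i\bigl(h_{z_i}-\tfrac12\varepsilon_{z_i}^2\bigr)\ge0 .
\]
The $i$th term in the minimum is negative exactly when $x\in B_i$. So, near any given time, only balls containing $x$ matter.

Let $\psi$ be such that $t^a\psi'$ is the integral in \eqref{eq:anchor}, and use the variable $u=\int t^{-a}dt$, for which $\frac d{du}=t^a\frac d{dt}$. By \eqref{eq:geo} and \eqref{eq:id}, $h_{z_i}-\psi$ is concave in $u$ while $x\in B_i$. Thus $h-\psi$ is locally a minimum of concave functions, hence concave. Its derivative $t^a(h-\psi)'$ is therefore bounded above, which is \eqref{eq:anchor}.
\end{proof}

When $q>2$, integrating \eqref{eq:lyap} gives
\begin{equation}\label{eq:R}
 R(t):=\int_t^\infty g\,d\tau\le\frac{\E(t)}{q-2},\qquad R(t)\to0 .
\end{equation}

\begin{lemma}[Distance to the limit]\label{lem:limit}
Let $q>2$. Along a local solution, $x(t)$ converges to a point $\bar x\in\X$, and $h_{\bar x}\le C(W+R^2)$ for large $t$.
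\end{lemma}
\begin{proof}
Convergence follows from the usual Opial argument, as in~\cite{May}. For $z\in\X$, \eqref{eq:id} gives $(t^ah_z')'\le2t^aW$, so $h_z'\le M_zg$ for some constant $M_z$. Thus $h_z+M_zR$ is nonincreasing, and $h_z$ has a limit. In particular $x$ is bounded. Taking for $z$ a cluster point $\bar x$ shows that $x\to\bar x$.

Translate so that $\bar x=0$. Comparing $h_z+M_zR$ with its limit $\frac12\|z\|^2$ gives
\begin{equation}\label{eq:fejer}
 \langle x,z\rangle\le\tfrac12\|x\|^2+M_zR\qquad(z\in\X).
\end{equation}
We claim that $\|x\|\le C(\dist(x,\X)+R)$ for large $t$. Otherwise, along a sequence $t_n\to\infty$, we have $\dist(x,\X)+R=o(\|x\|)$, and $x/\|x\|$ tends to a unit vector $e$. Dividing \eqref{eq:fejer} by $\|x\|$ shows that $\langle e,z\rangle\le0$ for every $z\in\X$. But the projections $z_n$ of $x(t_n)$ on $\X$ satisfy $z_n/\|x(t_n)\|\to e$, so $\langle e,e\rangle\le0$, a contradiction. The claim and the growth inequality in \eqref{eq:geo} prove the lemma.
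\end{proof}

\begin{theorem}[Convergence rate under $\mathbf{H1}(\gamma)$ and $\mathbf{H2}(r)$]\label{thm:main}
Let $\alpha,\rho>0$, $\gamma\ge1$ and $1\le r\le2$, and suppose that $\La$ satisfies $\mathbf{H1}(\gamma)$ and $\mathbf{H2}(r)$. Then every local solution of \eqref{eq:flow} satisfies
\[
 0\le F(x(t))-F^*=\Oh\Bigl(\frac1{t^{\gamma\alpha/(\gamma+2)}}\Bigr).
\]
The exponent is at least $2$ when $\alpha\ge2(\gamma+2)/\gamma$. Every solution is local if $\gamma=1$, if $\alpha\ge6$, or if $\X$ is bounded.
\end{theorem}
\begin{proof}
The last assertion follows from convexity and the discussion after Lemma~\ref{lem:lyap}. For $q\le2$, the rate follows from Lemmas~\ref{lem:lyap} and~\ref{lem:anchor}.

Let $q>2$. Since $x\to\bar x$, the function $h=h_{\bar x}$ is an anchor, and we form $\E$ with it. This may require a larger $c$, which only increases $R$. Lemma~\ref{lem:limit}, \eqref{eq:lyap} and \eqref{eq:R} give
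\[
 sh\le C(t^{-2}+R)\,\E .
\]
For large $t$ we thus have $sh\le\E/2$, that is, $\E\le2tg$. Then $R\le Ctg$ by \eqref{eq:R}, and
\[
 \E'\le\frac{2-q}{t}\,(\E-sh)\le\Bigl(\frac{2-q}{t}+C(t^{-3}+g)\Bigr)\E .
\]
As $t^{-3}+g$ is integrable, Gr\"onwall's inequality gives $\E=\Oh(t^{2-q})$. By \eqref{eq:lyap}, $F(x)-F^*\le2W=\Oh(t^{-q})$.
\end{proof}

\begin{remark}[Scope of the Growth condition]\label{rem:scope}
By Lemma~\ref{lem:red}, $\mathbf{H2}(r)$ never holds when $F$ is finite-valued and $A\ne0$. Theorem~\ref{thm:main} is nevertheless not vacuous. Any unconstrained problem fits into it: add a variable $w$, set $F=+\infty$ for $w\ne0$, and impose $w=0$. In particular, \cite[Theorem~4.2]{ADR} holds without uniqueness of the minimizer.
\end{remark}

\begin{remark}[Flatness alone]
If $q\le2$, then $q<a+1$ for every $\gamma$, because $q<2a$. Lemmas~\ref{lem:lyap} and~\ref{lem:anchor} do not use growth. So the conclusion of \cite[Theorem~1]{IN} does hold for local solutions when $Ax=b$ on $\dom F$.
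\end{remark}

\section{Counterexamples}\label{sec:counter}
\subsection{Flatness alone does not give convergence}
\begin{proposition}[Instability of the flow]\label{prop:flat}
Let $N=1$, $A=1$, $b=0$, and let $F\in C^2(\R)$ be convex with $F''$ bounded. For all $\alpha,\rho,t_0>0$, there are solutions of \eqref{eq:flow} with $x$ unbounded whose initial data are arbitrarily close to the equilibrium $(x,\dot x,\lambda)=(0,0,-F'(0))$.
\end{proposition}
For $F(x)=x$, both sides of \eqref{eq:H1} vanish identically. So $\mathbf{H1}(\gamma)$ holds for all $\gamma$ and every solution is local, yet $F(x(t))-F^*=x(t)$ is unbounded. This refutes \cite[Theorem~1]{IN} for every choice of its parameters.

\begin{proof}
Put $a:=\alpha/2$, $w:=x+\dot x$ and $\sigma:=t/(2\rho)$. Differentiating the primal equation gives
\[
 \ddot w-\dot w+\sigma w=e,\qquad
 e:=-\frac at\ddot x+\Bigl(\frac a{t^2}-1-\frac{F''(x)}2\Bigr)\dot x .
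\]
Let $P:=w^2+(\dot w^2-w\dot w)/\sigma$. For $\sigma\ge1$ we have $P\ge\frac12(w^2+\dot w^2/\sigma)$. Since $\dot x=w-x$ and $\ddot x=\dot w-\dot x$, it follows that $e^2\le C(P+x^2)$. Therefore
\[
 \dot P=P+\frac{w^2-P}{t}+\frac{(2\dot w-w)e}{\sigma}\ge P-\frac C{\sqrt t}(P+x^2),
\]
with $C$ independent of the solution. Also $(x^2)'=2x(w-x)\le w^2-x^2\le2P-x^2$. Hence $Q:=P-x^2/4$ satisfies $\dot Q\ge P/4\ge Q/4$ after a time $t_1\ge t_0$ that does not depend on the solution.

Prescribe $(x,\dot x,\lambda)(t_1)=(0,\eta,-F'(0))$ with $\eta\ne0$. The system is globally Lipschitz on compact time intervals. So this solution exists on $[t_0,\infty)$, and its data at $t_0$ tend to the equilibrium as $\eta\to0$. Since $Q(t_1)>0$, $P$ grows exponentially. If $x$ were bounded, integrating the dual equation by parts would give $\lambda=\Oh(t^2)$. The primal equation would then give $\dot x,\ddot x=\Oh(t^3)$, so $P=\Oh(t^6)$, a contradiction.
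\end{proof}

\subsection{The rate is only local}
\begin{proposition}[Failure on a nonlocal solution]\label{prop:local}
For $\alpha=1$ and some $\gamma\in(1,2)$, there are a problem satisfying $\mathbf{H1}(\gamma)$ and $\mathbf{H2}(2)$ and a solution of \eqref{eq:flow} that violates \eqref{eq:rate}.
\end{proposition}
\begin{proof}
By Remark~\ref{rem:scope} it suffices to treat \eqref{eq:avd} and \eqref{eq:geo} with $a=1/2$. We prescribe a slowly decaying curve and recover the function by the classical device of taking a supremum of tangent planes. Let $\delta>0$ be small and $t\ge1/\delta$. The constants in $\Oh$ and $\asymp$ do not depend on $\delta$.

\emph{The curve.} With $\tau:=\delta\log t$, set
\begin{gather*}
 \omega_1:=1+\delta\sin\tau,\quad \omega_2:=1,\quad \mu:=\frac{2+\cos\tau}4,\quad
 E:=\exp\Bigl(\delta\Bigl(\frac\tau8+\frac{\sin\tau}2+\frac{\sin2\tau}{16}\Bigr)\Bigr),\\
 J_1:=\mu E,\qquad J_2:=(1-\mu\omega_1)E .
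\end{gather*}
Then $\dot E=\dot\omega_1J_1$, so $\omega_1\dot J_1+\omega_2\dot J_2=0$. Define $y(t)\in\mathbb C^2=\R^4$ by $y_j:=m_je^{i\theta_j}$, where $m_j:=(J_j/(t^a\omega_j))^{1/2}$ and $\dot\theta_j=\omega_j$. With $m:=m_2$ we have
\[
 m_1\asymp m,\qquad m^2\asymp t^{-1/2+\delta^2/8},\qquad
 t\dot m_j/m_j=-\tfrac14+\Oh(\delta).
\]
Differentiation gives $\zeta:=-\ddot y-\frac at\dot y=\Omega y+\nu$, where $\Omega:=\operatorname{diag}(\omega_1^2,\omega_2^2)$ and
\[
 \nu_j:=-\Bigl(\frac{\ddot m_j+a\dot m_j/t}{m_j}+i\omega_j\frac{\dot J_j}{J_j}\Bigr)y_j .
\]
The imaginary coefficients contribute $-t^{-a}\sum_j\omega_j\dot J_j=0$ to $\langle\nu,\dot y\rangle$. Hence
\begin{equation}\label{eq:nu}
 \|\nu\|+\|\dot\nu\|=\Oh(\delta m/t),\qquad
 \langle\nu,\dot y\rangle=\Oh(m|\dot m|/t^2).
\end{equation}
As $\langle\Omega y,\dot y\rangle=\sum_j\omega_j^2m_j\dot m_j$, we obtain $\phi(t):=-\int_t^\infty\langle\zeta,\dot y\rangle\asymp m(t)^2$.

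\emph{Convex interpolation.} For $t,v\ge1/\delta$ put $\Delta:=y(v)-y(t)$, so that $\|\Delta\|\ge|m(v)-m(t)|$. We claim that
\begin{equation}\label{eq:interp}
 \phi(v)-\phi(t)-\langle\zeta(t),\Delta\rangle
 =\int_t^v\langle\zeta(u)-\zeta(t),\dot y(u)\rangle\,du\ge\tfrac14\|\Delta\|^2 .
\end{equation}
Split $\zeta(u)-\zeta(t)$ into three terms.
\begin{itemize}
\item The term $\Omega(t)(y(u)-y(t))$ contributes at least $\frac12(1-\delta)^2\|\Delta\|^2$.
\item The term $(\Omega(u)-\Omega(t))y(u)$ contributes $\int_t^v(\omega_1^2(u)-\omega_1^2(t))m_1\dot m_1\,du$. This is $\Oh(\delta\|\Delta\|^2)$, because
\[
 |\omega_1^2(u)-\omega_1^2(t)|\le C\delta\min\{1,|\log(u/t)|\}
 \le C\delta\,\frac{|m(u)-m(t)|}{m(u)} .
\]
\item The term $\nu(u)-\nu(t)$ also contributes $\Oh(\delta\|\Delta\|^2)$. If $|v-t|\le1$, its contribution is $\Oh(\delta m(t)^2|v-t|^2)$, while $\|\Delta\|\ge m(t)|\sin(v-t)|$. If $|v-t|>1$, then $m(u)/u\le C|m(v)-m(t)|$ for $u$ between $t$ and $v$. So \eqref{eq:nu} gives $\|\nu(t)\|\le C\delta\|\Delta\|$ and $|\langle\nu(u),\dot y(u)\rangle|\le C\delta\|\Delta\|\,|\dot m(u)|$.
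\end{itemize}
This proves \eqref{eq:interp} for a small $\delta$, which we now fix. The convex function
\[
 \Phi(z):=\sup_{t\ge1/\delta}\bigl\{\phi(t)+\langle\zeta(t),z-y(t)\rangle\bigr\}
\]
therefore satisfies $\Phi(y(t))=\phi(t)$ and $\zeta(t)\in\partial\Phi(y(t))$. Letting $v\to\infty$ in \eqref{eq:interp} bounds the expression in braces by $-\frac14\|y(t)\|^2+C\|y(t)\|\|z\|$. Hence $\Phi(z)\le C\|z\|^2$.

\emph{The objective.} Choose $4/3<\gamma<p<2$ with $q=\gamma/(\gamma+2)>1/2-\delta^2/8$. Define the convex function
\[
 f(\xi,z):=\max\bigl\{\Phi(z),\ \|z\|^p(1+\xi)^{1-p}\bigr\}\quad(\xi\ge0),
 \qquad f(\xi,z):=+\infty\quad(\xi<0).
\]
Its minimizers are the points $(\xi^*,0)$ with $\xi^*\ge0$. Near each of them the maximum is the second entry, so the growth inequality holds. The gradient of that entry, paired with $(\xi-\xi^*,z)$, equals $\bigl(p-(p-1)\frac{\xi-\xi^*}{1+\xi}\bigr)f$, which is at least $\gamma f$ near $(\xi^*,0)$. The normal cone at $\xi=0$ adds a nonnegative term. Thus \eqref{eq:geo} holds.

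Finally let $x(t):=(\sqrt t,y(t))$. The first coordinate solves $\ddot\xi+\frac at\dot\xi=0$. Along $x(t)$, the ratio of the second entry to the first is $\Oh(t^{1-3p/4})\to0$. So, from some time $t_0$ on, $(0,\zeta(t))\in\partial f(x(t))$ and $x$ solves \eqref{eq:avd}. But $f(x(t))=\phi(t)\asymp t^{-1/2+\delta^2/8}$, which is not $\Oh(t^{-q})$.
\end{proof}

\section{Conclusions and discussions}
The local rate under the Flatness and Growth conditions comes from the single inequality $(tg+sh)'\le(2-q)g$. Averaging the energy in time removes the cross term and the sign analysis of earlier proofs, and the parameter $\rho$ plays no role. The theorem says nothing about constraints that cut $\dom F$, since the Growth condition excludes them. For such constraints the flow \eqref{eq:flow} can be unstable, so a general convergence theorem requires different dynamics, such as those of~\cite{IN2}.

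\end{document}
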